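# Mask-Conditional Coverage with Covariates Missing at Random: Impossibility and the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set for a test point with missing covariates is mask-conditionally valid if it covers the label with probability $1-\alpha$ given the missing pattern. Zaffran et al. (2024) left open whether such sets can be informative on rare patterns when the covariates are missing at random and the label is independent of the pattern given the covariates. We show that in general they cannot. These assumptions constrain a method only through partial observations that recur with positive probability. If there are none, a method that is valid under the assumptions is also valid without them. We then quantify what recurrences provide. The algorithm `MP-CP` has finite-sample mask-conditional coverage for every unknown mechanism in the class. It returns a bounded set with probability at least of order $\min\{1,\alpha N\}$, where $N$ is an explicit effective sample size. No valid method improves this order when the features are continuous or complete cases have probability bounded away from zero. We also identify the best deterministic limiting set on a rare pattern in two settings, one with mixed features and one with categorical features.

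## 1 Introduction

Predictive models are often applied to incomplete inputs, such as a patient file in which some tests were never ordered. The uncertainty of a prediction depends on which entries are absent. Conformal prediction (Vovk et al., 2005) covers the label on average over missing patterns, but it can fail systematically on particular ones. Zaffran et al. (2023) therefore proposed *mask-conditional validity* (MCV). Let $M_{n+1}\in\{0,1\}^d$ be the missing pattern, or mask, of the test feature, and let $O_{n+1}$ be the resulting partial record. MCV requires

$$
\mathbb P\{Y_{n+1}\in\hat C(O_{n+1})\mid M_{n+1}=m\}\ge 1-\alpha\qquad\text{whenever }\mathbb P(M_{n+1}=m)>0. \tag{1}
$$

Calibrating separately within each mask achieves (1). However, there are $2^d$ masks, and this approach is useless on a mask that hardly occurs in the sample. The question is when information can be borrowed from other masks.

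Zaffran et al. (2024) organize this question into six cases. The mechanism may be missing completely at random (MCAR), missing at random (MAR), or unrestricted, and the condition $Y\perp M\mid X$ may or may not be imposed. They give a positive result for MCAR with $Y\perp M\mid X$ and negative results for four other cases. The sixth case, MAR with $Y\perp M\mid X$, is marked as open in their Table 2. It matters because MAR is the standard assumption behind likelihood methods and multiple imputation.

We resolve this case. The decisive feature of a distribution turns out to be whether the same record can occur twice. Away from such recurrences, any missingness mechanism can be imitated by MAR mechanisms. Where recurrences exist, they can be exploited by comparing records in pairs under the union of their masks and pooling the labels of those that agree.

The paper makes three contributions.

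1. We show that validity under MAR and $Y\perp M\mid X$ automatically extends to a much larger class, and that informative MCV on rare masks is impossible in general (Section 3).
2. We give a valid algorithm and a matching instance-wise bound. Together they determine the effective sample size up to constants under an overlap condition (Section 4).
3. We characterize the attainable limiting sets on a rare mask. The oracle set is attainable with categorical features, but a single continuous feature in the other records can rule it out (Section 5).

## 2 Related work

**Mask-conditional coverage.** The closest works are Zaffran et al. (2023, 2024), whose CP-MDA methods give mask-conditional guarantees under MCAR and $Y\perp M\mid X$. Later methods allow other mechanisms by adding other ingredients. Fan et al. (2025) use a likelihood-ratio correction. Fan et al. (2026) obtain coverage conditional on individual mask coordinates and study full masks through a tree representation. Moayedikia (2026) assumes quantile dominance between nested masks. We ask what MAR and $Y\perp M\mid X$ give on their own.

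**Limits of distribution-free inference.** Vovk (2012) and Lei and Wasserman (2014) showed that informative feature-conditional coverage is impossible at non-atoms. We use their idea of altering the label law locally, as well as the sample–resample device of Barber (2020) and Barber et al. (2021). The additional difficulty here is that every alternative law must remain MAR, a constraint that couples the probabilities of all masks.

**Missing at random.** MAR is due to Rubin (1976). On finite spaces it does not restrict the law of the observed features (Gill et al., 1997; Molenberghs et al., 2008). Jaeger (2005) distinguishes imposing it on the support from imposing it everywhere. Robins and Ritov (1997) showed that identification under MAR need not yield uniformly valid, precise inference with continuous covariates. The constraint in Theorem 5.1 has the form of the assumption-free bounds of Horowitz and Manski (1998). Our point is that it remains binding under MAR.

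**Pooling and joint masking.** Our weights are related to the pooling of group-wise empirical distributions in Dunn et al. (2023) and Bhattacharyya and Barber (2024). They are especially close to the use of within-feature exchangeability for missing outcomes in Lee et al. (2024). In those works group membership is observed, whereas here it is partly missing. Comparing two points under the union of their masks is a device of Zaffran et al. (2023) and, for detected cellwise outliers, of Peng et al. (2025).

## 3 Problem setup and hardness

### 3.1 Records and ignorable laws

Let $(X_i,M_i,Y_i)$, $i\le n+1$, be i.i.d. from a law $P$ on $\mathbb R^d\times\{0,1\}^d\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R$. The value $m_j=1$ means that feature $j$ is missing, so $m=0$ is the complete mask. Masks are compared coordinatewise.

Write $\mathrm{obs}(m)=\{j:m_j=0\}$ and $o(x,m)=(m,x_{\mathrm{obs}(m)})$. We call $O=o(X,M)$ the *record*. The *fiber* of a record $a$ with mask $m$ is $[a]=\{x:o(x,m)=a\}$. We associate four probabilities with $a$:

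$$
\rho=P(M=m),\quad f(a)=P(O=a),\quad \kappa(a)=P(X\in[a],\,M\le m),\quad p(a)=P(X\in[a]).
$$

They satisfy $f(a)\le\kappa(a)\le p(a)$ and $f(a)\le\rho$. The record $a$ is an *atom* if $f(a)>0$. "Almost every record" refers to the law of $O$.

**Definition 3.1 (Ignorable law).** The law $P$ belongs to $\mathcal P_{\rm ign}$ if there is a measurable function $\pi\ge0$ on records such that, for every $m$,

$$
P(M=m\mid X,Y)=\pi(o(X,m))\quad\text{almost surely}.
$$

This is exactly MAR together with $Y\perp M\mid X$, as defined by Zaffran et al. (2024).

A *method* maps $(O_i,Y_i)_{i\le n}$, a test record $a$ and independent randomness to a set $\hat C(a)\subseteq\mathcal Y$, in a jointly measurable way. We call it *valid* if (1) holds for every $P\in\mathcal P_{\rm ign}$. Its exclusion probability is

$$
\varphi_P(a,y)=\mathbb P_{P^{\otimes n}}\{y\notin\hat C(a)\}.
$$

Let $\Lambda$ denote Lebesgue measure. When $\mathcal Y=\mathbb R$, averaging over $y\in[-L,L]$ and applying Fatou's lemma as $L\to\infty$ gives

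$$
\mathbb P\{\Lambda(\hat C(a))<\infty\}\le\sup_y\varphi_P(a,y). \tag{2}
$$

The same argument applies to a random test record. The trivial method that returns $\emptyset$ with probability $\alpha$ and $\mathcal Y$ otherwise has $\varphi_P\equiv\alpha$. An upper bound close to $\alpha$ therefore means that a method is uninformative.

### 3.2 Ignorability matters only at atoms

**Definition 3.2 (Ignorable at atoms).** The law $P$ belongs to $\mathcal P_{\rm at}$ if, for every atom $b$, the probability $P(O=b\mid X,Y)$ is almost surely constant on $\{X\in[b]\}$. The constant is $\pi(b)=f(b)/p(b)$.

**Theorem 3.3.** *Every valid method satisfies (1) for every $P\in\mathcal P_{\rm at}$.*

The class $\mathcal P_{\rm at}$ contains every law whose records have no atoms. In such a law the mask may depend arbitrarily on the hidden features and on the label. If all features have continuous marginals, the only possible atom is the empty record. The proof is in Appendix A.1.

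### 3.3 Impossibility on rare masks

**Theorem 3.4.** *Let $\hat C$ be valid.*

*(1) Let $P\in\mathcal P_{\rm ign}$ and $m\ne0$. For almost every record $a$ with mask $m$ and every $y\in\mathcal Y$,*

$$
\varphi_P(a,y)\le\alpha+n\rho+np(a).
$$

*(2) Let $P$ be any law, and put $\omega=\mathbb P(M_1\le M_2)$ for two independent masks. For every $y\in\mathcal Y$,*

$$
\mathbb P\{y\notin\hat C(O_{n+1})\}\le\alpha+5(n^4\omega)^{1/3}.
$$

Theorem 3.4 answers the open question negatively. If $m$ reveals a continuous feature, then $p(a)=0$. By (2), the prediction set then has infinite length with probability at least $1-\alpha-n\rho$, even when the true law is MCAR. For independent fair binary features, $p(a)=2^{-|\mathrm{obs}(m)|}$, so the same conclusion holds once $|\mathrm{obs}(m)|-\log_2 n$ is large. The complete mask is covered by Theorem 4.4.

Part (2) needs no condition on the features. If entries are missing independently at a fixed rate $q\in(0,1)$, then $\omega=(1-q(1-q))^d$. Every valid method is then uninformative when $d$ is a sufficiently large multiple of $\log n$.

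Part (1) does not depend on the almost-sure wording of Definition 3.1. If the mask probabilities of $P$ sum to one at every $x$, so do those of the alternative law in the proof (Appendix A.2). That construction also never lowers the probability of a complete case.

*Remark.* The hardness bounds in arXiv:2405.15641 are stated with $\rho\sqrt{n+1}$ in place of $n\rho$. That scale cannot hold: for $\rho=n^{-3/4}$, mask-wise split conformal prediction is MCV and is bounded with probability tending to one. The qualitative conclusions of that paper are unaffected, and we do not use its bounds.

## 4 Match-and-pool conformal prediction

Theorem 3.4(1) leaves room for two sources of information: records that share the test mask, and records that share the observed test values. This section shows how they combine.

### 4.1 Matching under joint masks

Let $s(a,y)$ be a real-valued score, fixed in advance or fitted on separate data. Consider a record $b$ with mask $m$ and another record with mask $m'$. Apply the joint mask $m\vee m'$ to both. If the remaining entries agree, we call the second record

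- a *sure match* of $b$ when $m'\le m$;
- a *possible match* of $b$ otherwise.

A sure match has its feature vector in $[b]$. A record that does not match has its feature vector outside $[b]$. For a possible match, the data do not decide.

> **Algorithm 1: `MP-CP`**
>
> **Input:** data $(O_i,Y_i)_{i\le n}$, test record $a$ with mask $m$, score $s$, level $\alpha$, cutoff $n_0\in[1/\alpha,\infty]$.
>
> 1. Set $O_{n+1}=a$ and $I=\{i\le n:M_i=m\}\cup\{n+1\}$. Draw $U\sim\mathrm{Unif}[0,1]$.
> 2. For $i\in I$, let $S_i$ and $T_i$ be the sets of indices $j\le n+1$ of the sure and the possible matches of $O_i$. If $|I|\ge n_0$, use $S_i=\{i\}$ and $T_i=\emptyset$ instead.
> 3. For a candidate label $y$, set $e_{ij}=\mathbb 1\{s(O_i,Y_j)\ge s(a,y)\}$ for $j\le n$, and $e_{i,n+1}=U$.
> 4. Compute
> $$\mathrm{pv}(y)=\frac1{|I|}\sum_{i\in I}\frac{\sum_{j\in S_i}e_{ij}+\sum_{j\in T_i}e_{ij}}{|S_i|+\sum_{j\in T_i}e_{ij}}.$$
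>
> **Output:** $\hat C^{\rm MP}(a)=\{y:\mathrm{pv}(y)>\alpha\}$.

Each record with the test mask receives equal weight, which it shares among its matches. A possible match is counted only when it raises the p-value. On a frequent mask, the cutoff reduces the algorithm to ordinary mask-wise calibration. The mechanism $\pi$ is never estimated.

**Theorem 4.1.** *`MP-CP` is valid for every $n$, every score and every cutoff.*

### 4.2 The effective sample size

Define

$$
N(a)=\frac{(1+n\rho)(1+n\kappa(a))}{1+nf(a)},\qquad N^*(a)=\frac{(1+n\rho)(1+np(a))}{1+nf(a)}.
$$

**Theorem 4.2.** *Let $\mathcal Y=\mathbb R$ and suppose that $s(a,y)\to\infty$ as $|y|\to\infty$. Then*

$$
\mathbb P\{\hat C^{\rm MP}(a)\text{ is bounded}\}\ge\frac{\alpha N(a)}{\alpha N(a)+6}.
$$

The converse uses the following condition on the true law.

**Assumption 4.3 (Overlap).** For some $c>0$, $P(M=0\text{ or }O\text{ is not an atom}\mid X)\ge c$ almost surely.

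This holds under the usual positivity condition $P(M=0\mid X)\ge c$. For an ignorable law with continuous features, it holds with $c$ equal to the probability that at least one feature is observed.

**Theorem 4.4.** *Let $\hat C$ be valid, and let $P\in\mathcal P_{\rm ign}$ satisfy Assumption 4.3. For almost every record $a$, including complete records, and every $y\in\mathcal Y$,*

$$
\varphi_P(a,y)\le\frac{30}{c}\,\alpha N^*(a).
$$

*If $p(a)=0$, then also $\varphi_P(a,y)\le\alpha\exp\big(2\sqrt{n\rho/c}\big)$.*

If $p(a)=0$, then $N^*(a)=N(a)$. If $P(M=0\mid X)\ge c$, then $\kappa(a)\ge c\,p(a)$, and so $N^*(a)\le N(a)/c$. Combining these facts with (2) and Theorems 4.1, 4.2 and 4.4 gives the following.

**Corollary 4.5.** *Let $\mathcal Y=\mathbb R$, and let $P\in\mathcal P_{\rm ign}$ satisfy Assumption 4.3. For almost every record $a$, if $p(a)=0$ or $P(M=0\mid X)\ge c$, then*

$$
\frac17\min\{1,\alpha N(a)\}\ \le\ \sup_{\hat C\ \mathrm{valid}}\mathbb P\{\Lambda(\hat C(a))<\infty\}\ \le\ \frac{30}{c^2}\min\{1,\alpha N(a)\}.
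$$

The supremum includes methods tailored to $P$, while the lower bound is attained by one algorithm. The formula for $N(a)$ shows that the two sources of information multiply. For example, under MCAR with positivity and $\rho=p(a)=n^{-3/4}$, each source supplies about $n^{1/4}$ records, but $N(a)\asymp n^{1/2}$. The proofs are in Appendices A.3–A.5.

## 5 Set size beyond boundedness

We now ask how small the set can be when the test mask is essentially absent from the sample. Fix $P_0\in\mathcal P_{\rm ign}$ with $P_0(M=m)=0$. Let $P_\rho$ be obtained by replacing the mask with $m$, independently with probability $\rho$. Then $P_\rho\in\mathcal P_{\rm ign}$. Fix a record $a$ with mask $m$. All limits in this section are taken under $P_{\rho_n}$ with $n\rho_n\to0$.

### 5.1 Mixed features

Suppose that $P_0$ has no atoms, as happens when each of its records contains a continuous feature. Define two finite measures on labels:

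$$
\sigma(\cdot)=P_0(O\text{ is a sure match of }a,\ Y\in\cdot),\qquad \tau(\cdot)=P_0(O\text{ is a possible match of }a,\ Y\in\cdot).
$$

For $B\subseteq\mathcal Y$, put $H(B)=\sigma(B^c)+(1-\alpha)\tau(B^c)-\alpha\sigma(\mathcal Y)$. Write $B_q=\{y:s(a,y)\le q\}$.

**Theorem 5.1.** *Suppose that $P_0$ has no atoms and $\sigma(\mathcal Y)>0$.*

*(1) For every valid method, $\varphi=\varphi_{P_\rho}(a,\cdot)$ satisfies*

$$
\int(\varphi-\alpha)\,d\sigma+\int(\varphi-\alpha)_+\,d\tau\le n\rho .
$$

*In particular, if a sequence of valid methods has $\mathbb P\{y\in\hat C(a)\}\to\mathbb 1_B(y)$ for $(\sigma+\tau)$-almost every $y$, then $H(B)\le0$.*

*(2) Let $q^*=\inf\{q:H(B_q)\le0\}$, and suppose that $H(B_q)<0$ for all $q>q^*$. Then for every $\epsilon>0$,*

$$
\mathbb P\{B_{q^*-\epsilon}\subseteq\hat C^{\rm MP}(a)\subseteq B_{q^*+\epsilon}\}\to1 .
$$

For any score satisfying the condition in (2), `MP-CP` therefore reaches the smallest sublevel set that a valid method can have as a deterministic limit. Its pessimistic treatment of possible matches is unavoidable in this setting.

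**Example.** Let $X_1$ be a fair bit, let $X_2$ be continuous, and let $Y$ be independent of both. Under $P_0$, feature $X_2$ is always observed and $X_1$ is missing completely at random with probability $1/2$. The rare mask reveals only $X_1$. Then $\sigma=P_Y/4$ and $\tau=P_Y/2$, so $H(B)\le0$ means

$$
P_Y(B^c)\le\frac{\alpha}{3-2\alpha}.
$$

At nominal level $90\%$, any deterministic limit of valid sets must cover with probability at least $96.4\%$.

### 5.2 Categorical features

When all features are categorical, every record that can occur is an atom, and this loss disappears.

**Theorem 5.2.** *There is a valid method $\hat C^{\rm cat}$, depending only on $s$ and $\alpha$, with the following property. Suppose that under $P_0$ the support of $X$ is a finite product set, $P_0(M=0\mid X)>0$, and $P_0(X\in[a])>0$. Let $F(q)=P_0(Y\in B_q\mid X\in[a])$. Suppose that $F(q)<1-\alpha$ for $q<q_0$ and $F(q)>1-\alpha$ for $q>q_0$. Then $\hat C^{\rm cat}(a)=B_{\hat q}$ with $\hat q\to q_0$ in probability.*

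The method is valid on all of $\mathcal P_{\rm ign}$ and is not told that the features are categorical. Both theorems of this section are proved in Appendices A.6 and A.7.

## 6 Conclusion

MAR and $Y\perp M\mid X$ do not suffice for informative mask-conditional coverage. Their value is confined to recurring records. Under the conditions of Corollary 4.5, that value is measured by $N(a)$, and `MP-CP` attains the optimal order.

Two refinements remain open. For records with $p(a)>0$ and without complete-case positivity, our bounds involve $\kappa(a)$ and $p(a)$ respectively and need not match. Section 5 also does not cover laws $P_0$ that have both atomic and non-atomic records.

## A Technical proofs

Let $\mathcal A$ be the countable set of atoms of $P$. Only countably many records have $p(b)>0$, and each of those that is not an atom has probability zero. Hence

$$
P\{O\notin\mathcal A,\ p(O)>0\}=0. \tag{3}
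$$

### A.1 Proof of Theorem 3.3

Let $P\in\mathcal P_{\rm at}$, and put

$$
\bar r(x)=\sum_{b\in\mathcal A:\,x\in[b]}\pi(b).
$$

Then $P(O\in\mathcal A\mid X,Y)=\bar r(X)$ almost surely.

*Construction.* Draw $K$ independent seeds. For seed $j$, draw $(\tilde X_j,\tilde Y_j)\sim P_{X,Y}$. If $\bar r(\tilde X_j)<1$, also draw

$$
\tilde M_j\sim P(M\in\cdot\mid X=\tilde X_j,\ Y=\tilde Y_j,\ O\notin\mathcal A)
$$

and set $\tilde O_j=o(\tilde X_j,\tilde M_j)$.

Given the seeds, define a law $Q$ as follows. Choose $J$ uniformly from $\{1,\dots,K\}$ and set $(X,Y)=(\tilde X_J,\tilde Y_J)$. Output each record $b\in\mathcal A$ with $X\in[b]$ with probability $\pi(b)$. With the remaining probability $1-\bar r(X)$, output $\tilde O_J$.

*The law $Q$ is almost surely ignorable.* Weighting the law of seed $j$ by $1-\bar r(\tilde X_j)$ gives $P$ restricted to $\{O\notin\mathcal A\}$. By (3), whenever $\tilde O_j$ is defined, almost surely $\tilde O_j\notin\mathcal A$ and $p(\tilde O_j)=0$. By independence, almost surely

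$$
\tilde X_l\notin[\tilde O_j]\qquad\text{for all }l\ne j. \tag{4}
$$

In particular, the records $\tilde O_j$ are distinct. Define $\pi^Q(b)=\pi(b)$ for $b\in\mathcal A$, $\pi^Q(\tilde O_j)=1-\bar r(\tilde X_j)$, and $\pi^Q=0$ elsewhere.

By (4), $o(\tilde X_l,m)=\tilde O_j$ holds only if $l=j$ and $m=\tilde M_j$. Therefore $Q(M=m\mid J)=\pi^Q(o(X,m))$ for every $m$. Since $(X,Y)$ is a function of $J$, we conclude that $Q\in\mathcal P_{\rm ign}$.

*Passing to the limit.* Let

$$
Z=\mathbb 1\{M_{n+1}=m\}\big(\mathbb 1\{Y_{n+1}\notin\hat C(O_{n+1})\}-\alpha\big).
$$

Validity gives $\mathbb E_{Q^{\otimes(n+1)}}Z\le0$ for almost every collection of seeds.

Now average over the seeds. Conditionally on the indices $J_1,\dots,J_{n+1}$ being distinct, the $n+1$ observations are i.i.d. from $P$. The indices fail to be distinct with probability at most $n(n+1)/(2K)$. Since $Z$ ranges over an interval of length one,

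$$
\mathbb E_{P^{\otimes(n+1)}}Z\le \frac{n(n+1)}{2K}.
$$

Letting $K\to\infty$ proves (1). ∎

### A.2 Proof of Theorem 3.4

**Part (1).** Almost every record $a$ has $\pi(a)>0$ and has a point $x^*\in[a]$ with $\sum_{m'}\pi(o(x^*,m'))=1$. Fix such $a$ and $x^*$, a label $y$, and $\delta\in(0,1)$.

Draw $(X,Y)$ from $(1-\delta)P_{X,Y}+\delta\,\delta_{(x^*,y)}$, and draw $M$ using $\pi$. Then make two changes:

- if $X\in[a]$, replace $Y$ by $y$;
- if $X\notin[a]$ and $M=m$, replace $M$ by $0$.

The resulting law $Q$ is ignorable. Its mechanism vanishes on records with mask $m$ other than $a$. On complete records it equals

$$
\pi(o(x,0))+\pi(o(x,m))\,\mathbb 1\{x\notin[a]\},
$$

and elsewhere it equals $\pi$.

We have $Q(M=m)\ge\delta\pi(a)>0$. Given $M=m$, the pair $(O,Y)$ equals $(a,y)$ almost surely. Validity therefore gives $\varphi_Q(a,y)\le\alpha$.

The construction shows that $\mathrm{TV}(P,Q)\le\delta+\rho+p(a)$. Hence $\varphi_P(a,y)\le\alpha+n(\delta+\rho+p(a))$. Let $\delta\to0$.

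**Part (2).** Draw $K$ independent pairs $(\tilde O_j,\tilde Y_j)$ from $P$, with masks $\tilde M_j$. Replace $\tilde Y_1$ by $y$. Form $\tilde X_j$ by filling the missing entries of $\tilde O_j$ with a number larger than every observed entry of every seed. Let $Q$ be uniform on the $K$ triples $(\tilde X_j,\tilde M_j,\tilde Y_j)$.

With probability at least $1-K^2\omega$, there is no pair $l\ne j$ with $\tilde M_l\le\tilde M_j$. On this event (4) holds, because $\tilde X_l$ carries the filler value in some coordinate observed by $\tilde O_j$. So $Q$ is ignorable, with $\pi^Q=\mathbb 1_{\{\tilde O_1,\dots,\tilde O_K\}}$. Only seed 1 has mask $\tilde M_1$, and validity gives $\varphi_Q(\tilde O_1,y)\le\alpha$. Consequently

$$
\mathbb E\,\varphi_Q(\tilde O_1,y)\le\alpha+K^2\omega .
$$

The $n$ indices sampled from $Q$ are distinct and different from 1 except with probability at most $n(n+1)/(2K)\le n^2/K$. In that case, after averaging over the seeds, the sample and $\tilde O_1$ are distributed as a sample and an independent test record from $P$. Thus

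$$
\mathbb P\{y\notin\hat C(O_{n+1})\}\le\alpha+K^2\omega+n^2/K.
$$

Take $K=\lceil(n^2/\omega)^{1/3}\rceil\le2(n^2/\omega)^{1/3}$. ∎

### A.3 Proof of Theorem 4.1

Fix $m$ with $\rho>0$. Put $V_j=o(X_j,m)$ and $D_j=\mathbb 1\{M_j=m\}$. The variable $V_j$ need not be observed. Since $P(D_j=1\mid V_j,Y_j)=\pi(V_j)$, we have $Y_j\perp D_j\mid V_j$.

Condition on $D=(D_1,\dots,D_{n+1})$, with $D_{n+1}=1$. This fixes $I$. For $i\in I$, define

$$
G_i=\begin{cases}\{j\le n+1:V_j=V_i\},&|I|<n_0,\\ \{i\},&|I|\ge n_0.\end{cases}
$$

In both cases $S_i\subseteq G_i\subseteq S_i\cup T_i$. Let $R_j=s(V_j,Y_j)$ and

$$
\nu=\frac1{|I|}\sum_{i\in I}\frac1{|G_i|}\sum_{j\in G_i}\delta_{R_j}.
$$

Two symmetries apply. First, given $D$ and all the $V_j$, the labels indexed by $G_{n+1}$ are i.i.d., and permuting them leaves $\nu$ unchanged. Second, given $D$, the pairs $(V_i,Y_i)_{i\in I}$ are i.i.d. and independent of the other pairs, and permuting them also leaves $\nu$ unchanged. For any bounded measurable $h$, using the two symmetries in turn gives

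$$
\mathbb E\,h(R_{n+1},\nu)=\mathbb E\,\frac1{|G_{n+1}|}\sum_{j\in G_{n+1}}h(R_j,\nu)=\mathbb E\int h(z,\nu)\,\nu(dz).
$$

So the conditional law of $R_{n+1}$ given $\nu$ is $\nu$. It follows that

$$
\mathrm{pv}^*=\nu((R_{n+1},\infty))+U\,\nu(\{R_{n+1}\})
$$

is uniform on $[0,1]$.

Take $y=Y_{n+1}$. For $j\in G_i$ we have $R_j=s(O_i,Y_j)$, and therefore

$$
\mathbb 1\{R_j>R_{n+1}\}+U\,\mathbb 1\{R_j=R_{n+1}\}\le e_{ij}.
$$

Write $A=\sum_{j\in S_i}e_{ij}$, $k'=\sum_{j\in G_i\setminus S_i}e_{ij}$ and $k=\sum_{j\in T_i}e_{ij}$. Then $A\le|S_i|$, $k'\le k$ and $|G_i|\ge|S_i|+k'$. Hence

$$
\frac1{|G_i|}\sum_{j\in G_i}e_{ij}\le\frac{A+k'}{|S_i|+k'}\le\frac{A+k}{|S_i|+k}.
$$

Averaging over $i\in I$ gives $\mathrm{pv}(Y_{n+1})\ge\mathrm{pv}^*$. The miscoverage probability given $D$ is thus at most $\alpha$. ∎

### A.4 Proof of Theorem 4.2

Among the $n$ calibration records, let $n_m$ count those with mask $m$, let $n_+$ count the sure matches of $a$, and let $n_a$ count those equal to $a$. These counts are binomial with success probabilities $\rho$, $\kappa(a)$ and $f(a)$. Put

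$$
w=\frac{1+n_a}{(1+n_m)(1+n_+)}.
$$

For all sufficiently large $|y|$, every $e_{ij}$ with $j\le n$ is zero. For such $y$, we have $\mathrm{pv}(y)=U/|I|\le\alpha$ if $|I|\ge n_0$, and $\mathrm{pv}(y)=Uw$ otherwise. By Jensen's inequality,

$$
\mathbb P\{\hat C^{\rm MP}(a)\text{ is bounded}\}\ge\mathbb E\min\{1,\alpha/w\}\ge\mathbb E\frac{\alpha}{\alpha+w}\ge\frac{\alpha}{\alpha+\mathbb Ew}.
$$

Let $n_m'$ and $n_+'$ be the counts among the first $n-1$ records. By symmetry,

$$
\mathbb E\frac{n_a}{(1+n_m)(1+n_+)}=nf(a)\,\mathbb E\frac1{(2+n_m')(2+n_+')}\le nf(a)\,\mathbb E\frac1{(1+n_m)(1+n_+)}.
$$

For $B\sim\mathrm{Bin}(n,q)$ with $q>0$,

$$
\mathbb E(1+B)^{-2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac{2}{(n+1)(n+2)q^2}.
$$

The left side is also at most 1. Since $\min\{1,2/z^2\}\le6/(1+z)^2$, we obtain $\mathbb E(1+B)^{-2}\le6/(1+nq)^2$ for every $q\ge0$. The Cauchy–Schwarz inequality now gives

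$$
\mathbb Ew\le\frac{6\,(1+nf(a))}{(1+n\rho)(1+n\kappa(a))}=\frac6{N(a)}.\qquad∎
$$

### A.5 Proof of Theorem 4.4

Let $\mathcal A'$ be the set of incomplete atoms, and put

$$
r(x)=\sum_{b\in\mathcal A':\,x\in[b]}\pi(b).
$$

Assumption 4.3 says that $r(X)\le1-c$ almost surely. Together with (3), this shows that almost every record $a$ has two properties:

- some $x^*\in[a]$ satisfies $r(x^*)\le1-c$;
- either $a\in\mathcal A$ or $p(a)=0$.

Fix such a record, with mask $m$ and $\rho>0$, and fix $y$. Write $p=p(a)$ and $f=f(a)$. Set $\pi_a=f/p$ if $p>0$, and $\pi_a=0$ otherwise.

We construct a law in $\mathcal P_{\rm at}$ that dominates a multiple of $P$ and gives substantial weight to $(a,y)$ within mask $m$. The construction has parameters $\delta>0$, $t\in[0,c]$ and $\lambda\in[0,1]$. If $m=0$, take $t=\lambda=0$. If $m\ne0$, take $t>0$. When $p>0$, we also require

$$
(1+\lambda)(1-t/c)\ge1. \tag{5}
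$$

*Step 1: raise the probability of mask $m$ on the fiber.* Draw from $P$. If $X\in[a]$ and $O\notin\mathcal A'$, change the mask to $m$ with probability $t/(1-r(X))\le t/c$. Call the resulting law $P'$.

If $m\ne0$ and $p>0$, then $a\in\mathcal A'$, and $P'(O=a\mid X,Y)=\pi_a+t$ on the fiber. In all other cases $P'=P$.

*Step 2: add the label $y$.* Let $W$ be the law with $(X,Y)=(x^*,y)$ and the following records. Each $b\in\mathcal A'\setminus\{a\}$ with $x^*\in[b]$ has probability $\pi(b)$.

- If $m\ne0$, the record $a$ has probability $\theta=\pi_a+t$, and the complete record has probability $1-r(x^*)-t\ge0$.
- If $m=0$, the record $a$ has the remaining probability $\theta=1-r(x^*)\ge c$.

Define

$$
\mu=P'|_{\{X\notin[a]\}}+(1+\lambda)\,P'|_{\{X\in[a]\}}+\delta W,\qquad Z=1+\lambda p+\delta,\qquad Q=\mu/Z.
$$

On the fiber, $P'\ge(1-t/c)P$. So (5) gives $\mu\ge P$ as measures.

*Step 3: $Q\in\mathcal P_{\rm at}$.* Reweighting by a function of $X$ does not change conditional mask probabilities. Every atom of $Q$ is in $\mathcal A'\cup\{a\}$ or is complete. We check each type.

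- For $b\in\mathcal A'\setminus\{a\}$, the conditional probability of $b$ on $[b]$ equals $\pi(b)$ under both $P'$ and $W$.
- If $m\ne0$, the conditional probability of $a$ on $[a]$ equals $\theta$ under $W$. It equals $\theta$ under $P'$ as well, unless $P'$ gives the fiber no mass.
- Let $o(x,0)$ be a complete atom of $Q$. If $P(X=x)>0$, every record that arises from $x$ with positive probability under $P$ is an atom. Thus, under each of $P'$ and $W$ that charges $x$, the record arising from $x$ is complete or lies in $\mathcal A'\cup\{a\}$. The complete record therefore has conditional probability $1-r(x)-t\,\mathbb 1\{x\in[a]\}$, which does not depend on $Y$.

*Step 4: apply validity.* By Theorem 3.3, (1) holds under $Q$. We have

$$
\mu(O=a,\,Y=y)\ge\delta\theta,\qquad \mu(M=m)\le\rho+(2p+\delta)\theta,\qquad \varphi_Q(a,y)\ge Z^{-n}\varphi_P(a,y).
$$

Hence $\delta\theta Z^{-n}\varphi_P(a,y)\le\alpha\,\mu(M=m)$, which gives

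$$
\varphi_P(a,y)\le\alpha\,e^{n(\lambda p+\delta)}\Big(1+\frac{2p}{\delta}+\frac{\rho}{\delta\theta}\Big). \tag{6}
$$

*Step 5: choose the parameters.* Take $\delta=1/n$. If $m\ne0$, take $\lambda=1/(1+np)$ and $t=c\lambda/2$. Condition (5) holds because $(1+\lambda)(1-\lambda/2)\ge1$ on $[0,1]$. Since $\pi_a\ge nf/(1+np)$,

$$
\theta\ge\frac c2\cdot\frac{1+nf}{1+np}.
$$

This inequality also holds when $m=0$, where $\theta\ge c$. Since $f\le\rho$, we have $1+2np\le2N^*(a)$. Therefore (6) yields

$$
\varphi_P(a,y)\le e^2\alpha\,(2+2/c)\,N^*(a)\le 30\,\alpha N^*(a)/c.
$$

For the second claim, let $p=0$. Take $\lambda=0$, and take $t=c$ when $m\ne0$, so that $\theta\ge c$ in both cases. Put $z=\sqrt{n\rho/c}$ and $\delta=z/n$. Then (6) is at most $\alpha e^z(1+z)\le\alpha e^{2z}$. ∎

### A.6 Proof of Theorem 5.1

**Part (1).** Let $\varphi_0=\varphi_{P_0}(a,\cdot)$ and $g=\mathbb 1\{\varphi_0>\alpha\}$. Draw from $P_0$. If the record is a possible match of $a$, at least one coordinate in $\mathrm{obs}(m)$ is hidden. Overwrite these hidden coordinates with the values in $a$ if $g(Y)=1$, and with different values if $g(Y)=0$.

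This leaves $(O,Y)$ unchanged. After the change, the measure $\mathbb P(X\in[a],\,Y\in\cdot)$ equals $\sigma+g\tau$.

Next, when $X\in[a]$, replace the mask by $m$ independently with probability $\eta>0$. Call the resulting law $Q_\eta$. Its only atom is $a$, which has conditional probability $\eta$ on its fiber. So $Q_\eta\in\mathcal P_{\rm at}$. Given $M=m$, the record is $a$ and the label law is proportional to $\sigma+g\tau$. Theorem 3.3 gives

$$
\int\big(\varphi_{Q_\eta}(a,\cdot)-\alpha\big)\,d(\sigma+g\tau)\le0.
$$

Since $|\varphi_{Q_\eta}(a,\cdot)-\varphi_0|\le n\eta$, letting $\eta\to0$ gives

$$
\int(\varphi_0-\alpha)\,d\sigma+\int(\varphi_0-\alpha)_+\,d\tau\le0.
$$

The stated inequality follows because $|\varphi-\varphi_0|\le n\rho$ and $(\sigma+\tau)(\mathcal Y)\le1$. The claim about limits follows by dominated convergence.

**Part (2).** The function $q\mapsto H(B_q)$ is nonincreasing. It is positive near $-\infty$ and negative near $+\infty$, so $q^*$ is finite.

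Because $n\rho_n\to0$, we may work under $P_0$. There $I=\{n+1\}$, and the cutoff is inactive. The quantity $\mathrm{pv}(y)$ is nondecreasing in each $e_{n+1,j}$. Replace these indicators, for $j\le n$, by $\mathbb 1\{Y_j\notin B_q\}$. By the law of large numbers, the resulting ratio converges to

$$
\frac{\sigma(B_q^c)+\tau(B_q^c)}{\sigma(\mathcal Y)+\tau(B_q^c)}.
$$

This limit minus $\alpha$ has the same sign as $H(B_q)$.

For $q=q^*-\epsilon$, the ratio is a lower bound on $\mathrm{pv}(y)$ for all $y\in B_q$, and its limit exceeds $\alpha$. For $q=q^*+\epsilon$, it is an upper bound on $\mathrm{pv}(y)$ for all $y\notin B_q$, and its limit is below $\alpha$. ∎

### A.7 Proof of Theorem 5.2

The proof is a finite-sample version of the likelihood identification argument of Gill et al. (1997).

*The method.* Put $\varepsilon=n^{-1/3}$ and $\delta_n=8(n+1)\exp(-n^{1/3}/32)$. Let $\hat f$ be the empirical law of the records, and let $k$ be the number of distinct records. Let $\mathcal V$ be the set of fully observed feature vectors. For $x\in\mathcal V$, write $\hat f(x)=\hat f(o(x,0))$.

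Set $\hat q=\infty$, so that the output is $\mathcal Y$, unless all of the following hold:

- $\mathcal V$ is a nonempty product set $\mathcal V_1\times\dots\times\mathcal V_d$;
- for each $j$, every observed entry of column $j$ lies in $\mathcal V_j$;
- $f_{\min}:=\min_{x\in\mathcal V}\hat f(x)>\varepsilon$.

When they hold, let $\hat P$ maximize $\sum_b\hat f(b)\log\hat P([b])$ over distributions on $\mathcal V$. The complete records make the objective strictly concave, and the maximizer is unique and positive. Let $\hat F(x,q)$ be the empirical frequency of $\{O=o(x,0),\,Y\in B_q\}$. Define

$$
\gamma=\sqrt{\frac{2k\varepsilon}{f_{\min}-\varepsilon}},\qquad L(q)=\frac{1}{e^\gamma-1+\hat P([a])}\sum_{x\in\mathcal V\cap[a]}\hat P(x)\,\frac{(\hat F(x,q)-\varepsilon)_+}{\hat f(x)+\varepsilon}.
$$

Return $B_{\hat q}$, where $\hat q=\inf\{q:L(q)\ge1-\alpha+\delta_n\}$ and $\inf\emptyset=\infty$. Since $L\le1$, the output is $\mathcal Y$ whenever $\delta_n>\alpha$. We may therefore assume $\delta_n\le\alpha$.

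*A uniform deviation bound.* Fix $P\in\mathcal P_{\rm ign}$ and $a$. We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). It states that, for a class of events with at most $S$ traces on any $n$ points, the largest difference between empirical and true probabilities exceeds $\varepsilon$ with probability at most $8Se^{-n\varepsilon^2/32}$.

The events $\{O=b,\,Y\in B_q\}$, with $b$ any record and $q\le\infty$, have at most $n+1$ traces. Indeed, a nonempty trace is determined by one of its points with largest score. So on an event $\mathcal E$ of probability at least $1-\delta_n$, all these deviations are at most $\varepsilon$.

*Certifying the feature law.* Work on $\mathcal E$, and suppose the three conditions hold. Let $\mathcal B$ be the set of observed records that are atoms of $P$. For $b\in\mathcal B$, put $u_b=p(b)/\hat P([b])$.

Each $x\in\mathcal V$ has $f(o(x,0))\ge f_{\min}-\varepsilon>0$. So $P(X=x)>0$, and the mask probabilities at $x$ sum to one. Hence

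$$
\sum_{b\in\mathcal B}\frac{f(b)}{u_b}=\sum_{x\in\mathcal V}\hat P(x)\sum_{b\in\mathcal B:\,x\in[b]}\pi(b)\le1. \tag{7}
$$

Let $\bar P$ be the law of $X$ after each coordinate outside $\mathcal V_j$ is replaced by a fixed element of $\mathcal V_j$. Then $\bar P$ is supported on $\mathcal V$, and $\bar P([b])\ge p(b)$ for every observed record $b$. First-order optimality of $\hat P$ in the direction of $\bar P$ gives

$$
\sum_{b\in\mathcal B}\hat f(b)\,u_b\le\sum_b\hat f(b)\frac{\bar P([b])}{\hat P([b])}\le1. \tag{8}
$$

On $\mathcal E$ we also have $\sum_{b\in\mathcal B}\min\{f(b),\hat f(b)\}\ge1-k\varepsilon$. Adding (7) and (8) therefore yields

$$
\sum_{b\in\mathcal B}\min\{f(b),\hat f(b)\}\,\big(u_b+u_b^{-1}-2\big)\le2k\varepsilon .
$$

Every term is nonnegative, and $u+u^{-1}-2\ge(\log u)^2$. Keeping only the term $b=o(x,0)$ gives

$$
e^{-\gamma}\hat P(x)\le P(X=x)\le e^\gamma\hat P(x)\qquad\text{for all }x\in\mathcal V. \tag{9}
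$$

*Validity.* Summing the lower bound in (9) over $\mathcal V\setminus[a]$ gives $p(a)\le1-e^{-\gamma}(1-\hat P([a]))$. By ignorability, for $x\in\mathcal V$,

$$
P(Y\in B_q\mid X=x)=\frac{P(O=o(x,0),\,Y\in B_q)}{f(o(x,0))}\ge\frac{(\hat F(x,q)-\varepsilon)_+}{\hat f(x)+\varepsilon}.
$$

If $p(a)>0$, these two bounds and (9) show that $L(q)\le P(Y\in B_q\mid X\in[a])$ for every $q$. If $p(a)=0$, then $\mathcal V\cap[a]=\emptyset$ and the output is $\mathcal Y$.

For almost every $a$ with $p(a)>0$, the law of $Y$ given $O=a$ is $P(Y\in\cdot\mid X\in[a])$. Since $L$ is right-continuous, the miscoverage probability given the sample and $O_{n+1}=a$ is at most $\alpha-\delta_n$ on $\mathcal E$. Adding $\mathbb P(\mathcal E^c)\le\delta_n$ and averaging over records with mask $m$ proves (1).

*Convergence.* Since $n\rho_n\to0$, we may work under $P_0$. With probability tending to one, $\mathcal E$ occurs, $\mathcal V$ is the whole support, $f_{\min}$ is bounded away from zero, and the three conditions hold. The number $k$ is bounded, so $\gamma\to0$. By (9) and the deviation bound, $\sup_q|L(q)-F(q)|\to0$ in probability. As $\delta_n\to0$, the assumption on $F$ gives $\hat q\to q_0$ in probability. ∎
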